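# Minimum Cuts in Assisted Entanglement Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** If Alice and Bob share a pure state with several helpers, their assisted distillation rate equals the entanglement across the weakest cut separating them. For mixed states this minimum cut remains an upper bound, and we ask what fraction of it the helpers can deliver. For one helper and any mixed stabilizer state of qubits, we determine the optimal rate. It is the smallest of four numbers computed from binary ranks, a random stabilizer measurement attains it, and feedback to the helper does not increase it. It is at least half of the minimum cut, and can be exactly half. For qubit stabilizer states with $m$ helpers, a fraction $1/(2m+1)$ of the minimum cut is always achievable. If the helpers receive no feedback from Alice and Bob, this is optimal up to a constant factor: for every even $m$ we give a state in which each cut carries $m+1$ ebits, yet the assisted rate is below six. Finally, using the recent proof that bound entanglement with a negative partial transpose exists, we show that for general mixed states no positive fraction is guaranteed, even with one helper and unrestricted classical communication.

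## 1 Introduction

A quantum network supplies entanglement to two distant users through stations that measure their systems and report the outcomes [2]. The simplest estimate of its performance is obtained by cutting it in two. If each station is handed to one of the users, Alice or Bob, what remains is a bipartite problem, and the least favourable assignment bounds the rate. For pure states this estimate is exact, as shown by Smolin, Verstraete and Winter [3] for up to two helpers and by Horodecki, Oppenheim and Winter [4] in general.

Dutil and Hayden [1] formulated the problem for mixed states. They bounded the assisted rate from above by the smallest distillable entanglement across a cut, and from below by the smallest coherent information across a cut. Colomer and Winter [5] showed that simultaneous random measurements attain the lower bound. Chen et al. [6] applied assisted distillation to entanglement distribution from a central source, and found the capacity for a pair of erasure channels. For a family of mixed states built from GHZ states, Dür and Cirac [7] showed that two parties can distill whenever every cut separating them is distillable.

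The gap between the two bounds of [1] has two possible sources. The coherent information may underestimate what a cut carries, which is a bipartite difficulty. Or the helpers may be unable to deliver what the cuts carry, which would be a property of the network. To separate these effects we study mixed stabilizer states, which include graph states that have lost some of their qubits. For them the value of every cut is known exactly [8]. The assisted problem is nevertheless not settled by a finite list of cases. Pure tripartite stabilizer states decompose into ebits and GHZ states [9], but purifying a mixed one adds a fourth party, and then there are infinitely many indecomposable states [10].

In this paper we ask how much of the minimum cut the helpers can deliver, and obtain three answers.

1. For one helper and any stabilizer state of qubits, we find a single-letter formula for the assisted rate, valid with or without feedback (Theorem 8). For one six-qubit state the bounds of [1] are $0$ and $2$, and the rate is $1$.
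2. For qubit stabilizer states with $m$ helpers and no feedback, the worst ratio of the minimum cut to the assisted rate lies between $(m+1)/6$ and $2m+1$ (Theorems 11 and 12).
3. For general mixed states the ratio can be infinite. Alice and Bob may be able to distill if the helper joins either of them, but not while he stays in his own laboratory, whatever messages are exchanged (Theorem 14).

The upper bounds on rates in all three results hold for arbitrary measurements, not only stabilizer ones.

Several ingredients come from earlier work. We describe stabilizer states by their local commutation forms, following [9,10], and count as in the study of random stabilizer states [11]. The monotonicity argument of Section 3 is that of Linden, Popescu, Schumacher and Westmoreland [12]. The converse for many helpers combines the monogamy of squashed entanglement [13] with the idea, known in causal inference as inflation [14], of rewiring copies of a network. The third result uses Faisal's theorem [15] that undistillable states with a negative partial transpose exist, together with the activating states of Eggeling et al. [16]. It also uses the device of transposing the helper's system. This comes from Bäuml et al. [17], who showed that secret key on two links can be almost entirely lost at a repeater; see [18] for complete loss. That effect concerns key only, since two distillable links can always be joined by swapping.

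**Structure of the paper:** Section 2 states the problem and recalls the stabilizer formalism. Section 3 derives upper bounds for a single helper, and Section 4 shows that a random measurement meets them. Section 5 treats many helpers, and Section 6 treats general mixed states. Standard facts and two proofs are placed in the appendix.

**Notation:** All systems are finite dimensional and logarithms are to base two. We write $S(A)$ for the von Neumann entropy, $I(A:B)$ for the mutual information and $I(A\rangle B)=S(B)-S(AB)$ for the coherent information. The symbols $D$, $E_R$ and $E_{sq}$ denote two-way distillable entanglement, relative entropy of entanglement and squashed entanglement. The projector onto $(|00\rangle+|11\rangle)/\sqrt2$ is $\Phi$. Transposition is written $\mathsf T$, and transposition of system $X$ alone is written $\Gamma_X$. A state is NPT if its partial transpose is not positive semidefinite. LOCC stands for local operations and classical communication.

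## 2 The Task

Alice, Bob and $m$ helpers share a state $\psi^{ABC_1\dots C_m}$. In the model of [1], each helper performs a POVM and announces the result, after which Alice and Bob distill. If the joint outcome $x$ has probability $p_x$ and leaves the state $\psi_x^{AB}$, then

$$D_A(\psi)=\sup\sum_x p_x D(\psi_x^{AB}),\qquad D_A^\infty(\psi)=\lim_{n\to\infty}\frac1n D_A(\psi^{\otimes n}),$$

where the supremum is over the helpers' POVMs. We also consider $D_L(\psi)$, the optimal rate of ebits between Alice and Bob, with vanishing error, under LOCC among all $m+2$ parties. This allows feedback to the helpers.

A *cut* is a set $\mathcal T$ of helpers given to Alice, the complement $\overline{\mathcal T}$ being given to Bob. The *minimum cut* is

$$\mu(\psi)=\min_{\mathcal T}D(\psi^{A\mathcal T|B\overline{\mathcal T}}).$$

The known bounds [1,5] are

$$\min_{\mathcal T} I(A\mathcal T\rangle B\overline{\mathcal T})\le D_A^\infty(\psi)\le D_L(\psi)\le\mu(\psi).\tag{1}$$

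The last inequality holds because a multiparty LOCC protocol is an LOCC protocol across every cut. For pure states all four quantities agree.

**Problem 1 (Delivering the minimum cut).** *For a given class of mixed states and a given number of helpers, determine $D_A^\infty$, or the largest fraction of $\mu$ that it is guaranteed to reach.*

A *stabilizer state* of $N$ qubits has the form $\psi=2^{-N}\sum_{g\in V}g$, where $V$ is an abelian group of Pauli operators not containing $-\mathbb 1$. It need not be pure. We regard $V$ as a vector space over $\mathbb F_2$. The entropy of a set of qubits equals its size minus the dimension of the subspace of $V$ supported on it.

For a party $P$, let $g_P$ be the restriction of $g$ to $P$. Put $\omega_P(g,h)=0$ if $g_P$ and $h_P$ commute, and $\omega_P(g,h)=1$ otherwise. Each $\omega_P$ is an alternating bilinear form on $V$, and these forms sum to zero. The *radical* of a form $\omega$ is $\operatorname{rad}\omega=\{g:\omega(g,\cdot)=0\}$. A subspace is *isotropic* if the form vanishes on it. A maximal isotropic subspace of a nondegenerate form is called *Lagrangian*.

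The following known facts are proved in Appendix A.2 for completeness.

**Lemma 1 ([8]).** *Up to local unitaries, a bipartite stabilizer state consists of $\frac12\operatorname{rk}\omega_A$ ebits and a separable state. Hence $D=E_R=E_{sq}=\frac12\operatorname{rk}\omega_A$.*

**Lemma 2.** *Let $U\subseteq V$ be isotropic for every $\omega_{C_j}$. If each helper measures in a joint stabilizer eigenbasis of his restrictions of $U$, then every outcome leaves Alice and Bob with at least $\frac12\operatorname{rk}(\omega_A|_U)$ perfect ebits.*

By Lemma 1, the minimum cut of a stabilizer state is

$$\mu(\psi)=\frac12\min_{\mathcal T}\operatorname{rk}\omega_{\mathcal T},\qquad \omega_{\mathcal T}:=\omega_A+\sum_{j\in\mathcal T}\omega_{C_j}.\tag{2}$$

## 3 Upper Bounds for a Single Helper

### 3.1 Two entropic bounds

A single helper, Charlie, can increase the correlations between Alice and Bob only by spending his own entropy. This gives two bounds that do not come from cuts. The first is based on the monotone of [12].

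**Proposition 3.** *For every tripartite state $\psi^{ABC}$,*

$$D_L(\psi)\le\min\Big\{E_R(A:B)+S(C),\ \tfrac12\big[I(A:B)+S(C)\big]\Big\}.$$

**Proof:** We may assume that nothing is discarded before the end of the protocol. We may also assume that each step is a measurement by one party, with one Kraus operator per outcome and a public result. If $R$ purifies the input, the state of $ABCR$ is then pure in every branch. We claim that neither $E_R(A:B)+S(C)$ nor $I(A:B)+S(C)$ increases on average.

If Alice or Bob measures, $E_R(A:B)$ and $I(A:B)$ do not increase on average. Neither does $S(C)$, by concavity.

Suppose Charlie measures. For $Y=A,B,AB$ or $ABR$, let $\chi_Y=S(Y)-\sum_xp_xS(Y)_x$ be the Holevo information of the resulting ensemble on $Y$. By purity, $S(C)$ falls on average by $\chi_{ABR}$, which is at least $\chi_{AB}$. The mutual information rises by $\chi_{AB}-\chi_A-\chi_B\le\chi_{AB}$. For any separable $\sigma$, the relative entropy satisfies

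$$\sum_xp_xS(\psi_x^{AB}\|\sigma)=S(\psi^{AB}\|\sigma)+\chi_{AB},$$

so $E_R(A:B)$ also rises by at most $\chi_{AB}$. This proves the claim.

In each final branch, both $E_R(A:B)$ and $\frac12I(A:B)$ are at least the coherent information of the output registers. If the average output approaches a maximally entangled state of dimension $M$, then convexity and the Fannes inequality show that the average coherent information is at least $(1-o(1))\log M-O(1)$. The proposition follows because $E_R$ is subadditive while $I$ and $S$ are additive on $\psi^{\otimes n}$. □

### 3.2 Application to stabilizer states

**Definition 4.** *For a tripartite stabilizer state, let $K=\operatorname{rad}\omega_C$ and $V_0=\operatorname{rad}\omega_A\cap K$. Put*

$$e_P=\tfrac12\operatorname{rk}\omega_P\quad(P=A,B,C),\qquad e_{AB}=\tfrac12\operatorname{rk}(\omega_A|_K),\qquad k=\dim V/V_0,$$

*and*

$$F(\psi)=\min\Big\{e_A,\ e_B,\ e_{AB}+e_C,\ \tfrac12(k-e_C)\Big\}.\tag{3}$$

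Thus $e_P$ is the number of ebits between $P$ and the other two parties together. Each of the four terms in (3) is additive under tensor products and can be computed by Gaussian elimination.

Proposition 3 can be wasteful when applied to $\psi$ directly, because classical correlations and local noise contribute to the entropies. The next lemma removes them. Its proof is in Appendix A.3.

**Lemma 5.** *Every tripartite stabilizer state $\psi$ can be prepared by LOCC from a stabilizer state $\hat\psi$ with*

$$S(C)_{\hat\psi}=e_C,\qquad I(A:B)_{\hat\psi}=k-2e_C,\qquad E_R(A:B)_{\hat\psi}=e_{AB}.$$

**Proposition 6.** *For every tripartite stabilizer state, $D_L(\psi)\le F(\psi)$.*

**Proof:** The first two terms of (3) are the two cuts. For the other two, use $D_L(\psi)\le D_L(\hat\psi)$ and apply Proposition 3 to $\hat\psi$. □

## 4 Achievable Rates for a Single Helper

The form $\omega_C$ is nondegenerate on $V/K$, which has dimension $2e_C$. Charlie draws a Lagrangian subspace $L$ of $V/K$ uniformly at random. He then performs the measurement of Lemma 2 for its preimage $U\subseteq V$.

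**Lemma 7.** *With this choice of $U$,*

$$\mathbb E\,\tfrac12\operatorname{rk}(\omega_A|_U)\ge F(\psi)-\tfrac12\log6.$$

**Proof:** All three forms descend to $V/V_0$, so we may assume $V_0=0$ and $\dim V=k$. Write $e=e_C$ and $u=\dim U=k-e$, and let $\bar g$ be the class of $g$ in $V/K$. We bound the expected size of $\mathcal N=\operatorname{rad}(\omega_A|_U)$.

Since $U\supseteq K$, every element of $\mathcal N$ lies in

$$\mathcal R=\{g\in V:\omega_A(g,K)=0\}.$$

No nonzero element of $K$ belongs to $\operatorname{rad}\omega_A$. The definition of $\mathcal R$ therefore imposes $\dim K$ independent conditions, and $\dim\mathcal R=2e$.

For $g\in\mathcal R$, the functional $\omega_A(g,\cdot)$ descends to $V/K$. It thus equals $\omega_C(g^*,\cdot)$ for a unique $g^*\in V/K$. Because $L$ is its own orthogonal complement,

$$g\in\mathcal N\iff \bar g\in L\ \text{ and }\ g^*\in L.$$

Moreover $\omega_C(g^*,\bar g)=\omega_A(g,g)=0$, so $\bar g$ and $g^*$ span an isotropic subspace.

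By symmetry, a fixed line lies in $L$ with probability $(2^e+1)^{-1}\le2^{-e}$. Conditioning on one line and passing to the quotient, a fixed isotropic plane lies in $L$ with probability $(2^e+1)^{-1}(2^{e-1}+1)^{-1}\le2^{1-2e}$. We now sort the elements of $\mathcal R$ by the dimension of the span of $\bar g$ and $g^*$.

If the span is zero, then $g\in V_0$, so $g=0$. This contributes $1$ to $\mathbb E|\mathcal N|$. The elements whose span is a plane contribute at most $2^{2e}\cdot2^{1-2e}=2$. Over $\mathbb F_2$, the span can be a line in only three ways:

- $g^*=0$. Then $g\in\operatorname{rad}\omega_A$, which has $2^{k-2e_A}$ elements.
- $g^*=\bar g$. Then $g\in\operatorname{rad}(\omega_A+\omega_C)=\operatorname{rad}\omega_B$, which has $2^{k-2e_B}$ elements.
- $\bar g=0$. Then $g\in K\cap\mathcal R=\operatorname{rad}(\omega_A|_K)$, which has $2^{k-2e-2e_{AB}}$ elements.

Adding the contributions and using $F\le u/2$ gives

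$$\mathbb E|\mathcal N|\le3+2^{u-2e_A}+2^{u-2e_B}+2^{u-2(e_{AB}+e)}\le6\cdot2^{u-2F}.$$

By Jensen's inequality, $\mathbb E\dim\mathcal N\le u-2F+\log6$. The lemma follows from $\operatorname{rk}(\omega_A|_U)=u-\dim\mathcal N$. □

**Theorem 8.** *For every tripartite stabilizer state of qubits,*

$$D_A^\infty(\psi)=D_L(\psi)=\min\Big\{e_A,\ e_B,\ e_{AB}+e_C,\ \tfrac12(k-e_C)\Big\}.$$

*Moreover, for every $n$, a stabilizer measurement by Charlie on $\psi^{\otimes n}$ yields at least $nF(\psi)-1.3$ perfect ebits.*

**Proof:** We have $F(\psi^{\otimes n})=nF(\psi)$ and $\frac12\log6<1.3$. Lemmas 2 and 7, applied to $\psi^{\otimes n}$, give the second statement and hence $D_A^\infty\ge F$. Proposition 6 gives $D_L\le F$. □

**Corollary 9.** *For every tripartite stabilizer state of qubits, $D_A^\infty(\psi)\ge\mu(\psi)/2$.*

**Proof:** Since $k\ge2\max\{e_A,e_C\}$, we have $\frac12(k-e_C)\ge e_A/2$. Restricting a form to a subspace of codimension $c$ lowers its rank by at most $2c$, so $e_{AB}\ge e_A-2e_C$. Hence $e_{AB}+e_C\ge\max\{e_C,e_A-e_C\}\ge e_A/2$. □

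Each of the last two terms of (3) can be the only one to attain the minimum, and each can attain the factor $1/2$.

**Example 1.** Give two qubits to each party, and take the generators

$$XI|XI|XI,\qquad IX|IX|IX,\qquad ZI|IZ|ZZ,\qquad IZ|ZZ|ZI,$$

where the bars separate $A$, $B$ and $C$. All three forms are nondegenerate, so $e_A=e_B=e_C=2$, $k=4$ and $e_{AB}=0$. Both cuts carry two ebits. The lower bound in (1) is zero, because $S(B)=S(ABC)=2$. Theorem 8 gives the rate $\frac12(k-e_C)=1$. Charlie attains it by measuring $X$ on his first qubit and $Z$ on his second.

**Example 2.** Give Charlie a single qubit, and take the generators

$$XI|XI|X,\qquad IX|ZX|Z,\qquad ZI|ZI|I,\qquad IZ|IZ|I.$$

Here $e_A=e_B=2$, $e_C=1$, $e_{AB}=0$ and $k=4$. Both cuts again carry two ebits, and the rate is $e_{AB}+e_C=1$.

When $e_C$ equals the number of Charlie's qubits, as in both examples, his random measurement is simply a uniformly random stabilizer basis. Its distribution is then unchanged by any Clifford fault in his laboratory, such as the CNOT error considered in [1]. Provided Alice and Bob know the fault, this robustness costs nothing in rate.

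The formula extends to heralded noise.

**Corollary 10.** *Let $\psi=\sum_ip_i\,\psi_i\otimes|iii\rangle\langle iii|$, where the $\psi_i$ are finitely many tripartite stabilizer states of qubits and each party holds a copy of $i$. Then $D_A^\infty(\psi)=D_L(\psi)$, and both are given by (3) with each of the four terms replaced by its average over $i$.*

**Proof:** Charlie reads the flags of $n$ copies and applies Theorem 8 to $\psi_{i_1}\otimes\dots\otimes\psi_{i_n}$. The law of large numbers gives achievability.

For the converse, choose integers $N,N_i$ with $N_i/N>p_i$, and let $\Psi=\bigotimes_i\psi_i^{\otimes N_i}$. By sampling the flags, the parties can turn $\lceil n/N\rceil$ copies of $\Psi$ into $\psi^{\otimes n}$ with vanishing error. Thus $D_L(\psi)\le F(\Psi)/N$. Now let $N_i/N\to p_i$. □

In particular, this determines $D_L$ for any tripartite stabilizer state whose qubits have passed through erasure channels, since the parties can announce which qubits were lost.

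## 5 Many Helpers

With more helpers, a subspace must be isotropic for several forms at once. A greedy construction shows that the loss is at most linear in their number.

**Theorem 11.** *Let $\psi$ be a stabilizer state of qubits with $m$ helpers. Simultaneous stabilizer measurements on one copy yield at least $(\mu(\psi)-m/2)/(2m+1)$ perfect ebits. Consequently*

$$D_A^\infty(\psi)\ge\frac{\mu(\psi)}{2m+1}.$$

**Proof:** Choose $U\subseteq V$ of largest dimension such that all the $\omega_{C_j}$ vanish on $U$ and $\omega_A$ is nondegenerate on $U$. Write $\dim U=2t$. By Lemma 2 the helpers can produce $t$ ebits.

Let $Y$ be the set of vectors orthogonal to $U$ with respect to $\omega_A$ and every $\omega_{C_j}$. Fix a cut $\mathcal T$. The form $\omega_{\mathcal T}$ agrees with $\omega_A$ on $U$, so it is nondegenerate there. By (2), its rank on the $\omega_{\mathcal T}$-orthogonal complement of $U$ is at least $2\mu-2t$. Inside this complement, $Y$ is defined by at most $2mt$ linear conditions. Therefore

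$$\operatorname{rk}(\omega_{\mathcal T}|_Y)\ge2\mu-2t-4mt.\tag{4}$$

Suppose that the right side exceeds $m$, and draw $g,h\in Y$ independently and uniformly. For any bilinear form $\omega$ on $Y$, we have $\mathbb E(-1)^{\omega(g,h)}=2^{-\operatorname{rk}\omega}$. The probability that $\omega_A(g,h)=1$ and $\omega_{C_j}(g,h)=0$ for all $j$ is thus

$$2^{-m-1}\sum_{\mathcal T}\Big(2^{-\operatorname{rk}\sum_{j\in\mathcal T}\omega_{C_j}}-2^{-\operatorname{rk}\omega_{\mathcal T}}\Big)\ \ge\ 2^{-m-1}\big(1-2^m2^{-m-1}\big)>0,$$

where the ranks are taken on $Y$. Adjoining such a pair to $U$ contradicts its maximality. Hence $2\mu-2t(2m+1)\le m$, which is the first statement. The second follows by applying the first to $\psi^{\otimes n}$, whose minimum cut is $n\mu$. □

One might hope that measurements outside the stabilizer formalism avoid this loss. Without feedback they cannot.

**Theorem 12.** *Let $m\ge2$ be even. There is a stabilizer state in which each of the $m+2$ parties holds $m+1$ qubits, such that every cut has distillable entanglement $m+1$ while*

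$$D_A^\infty(\psi)\le\frac{6(m+1)}{m+2}<6.$$

*The bound remains valid if the helpers perform an arbitrary LOCC measurement among themselves, provided they receive no messages from Alice or Bob.*

We first construct the state. Write $m=2(r-1)$ and $q=2^{m+1}$. Let $\theta\in\mathbb F_q$ have degree $m+1$ over $\mathbb F_2$, and let $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ be the field trace. Label a basis of $m+1$ qubits by $\mathbb F_q$, so that the Pauli operators are generated by

$$X(a)|x\rangle=|x+a\rangle,\qquad Z(b)|x\rangle=(-1)^{\operatorname{tr}(bx)}|x\rangle.$$

For $\gamma\in\mathbb F_q$ and $g=(a,b)\in\mathbb F_q^2$, put $W_\gamma(g)=X(a)Z(\gamma b)$. Then

$$W_\gamma(g)W_\gamma(g')=(-1)^{\operatorname{tr}(\gamma ba')}\,W_\gamma(g+g').\tag{5}$$

Index the helpers by $j=(c,\varepsilon)$, with $1\le c\le r-1$ and $\varepsilon\in\{0,1\}$, and set

$$\gamma_j=1+\theta^c+\theta^{-c},\qquad \psi=q^{-(m+2)}\sum_{g\in\mathbb F_q^2}W_1(g)^A\otimes W_1(g)^B\otimes\bigotimes_jW_{\gamma_j}(g)^{C_j}.\tag{6}$$

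The signs in (5) cancel in pairs, so (6) is a stabilizer state.

Now take $n$ copies. We keep the same notation, with $a,b\in\mathbb F_q^n$ and with $ba'$ read as a dot product. If helper $j$ obtains a POVM element proportional to a density operator $v_j$, then Alice and Bob are left with

$$\rho=q^{-2n}\sum_g\Big(\prod_jf_j(g)\Big)W_1(g)\otimes W_1(g),\qquad f_j(g)=\operatorname{Tr}\big[v_jW_{\gamma_j}(g)\big].\tag{7}$$

The main step is to show that this state has little entanglement, whatever the $v_j$. We do so by building a weakly entangled state in which $r$ different Alices can each establish $\rho$ with the same Bob.

**Lemma 13.** *For every $n$ and all density operators $v_j$, the state (7) satisfies $E_{sq}(\rho)\le3(m+1)n/r$.*

**Proof:** For each helper $j=(c,\varepsilon)$, define a partition $\pi_j$ of $\{1,\dots,r\}$. Its two-element blocks are the pairs $\{s,s+c\}$ with $\lfloor s/c\rfloor\equiv\varepsilon\pmod 2$, and its other blocks are singletons. These pairs are disjoint. Every pair at distance $c$ is a block of exactly one of $\pi_{(c,0)}$ and $\pi_{(c,1)}$.

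Let $\mathsf A$ consist of systems $A_1,\dots,A_r$ and one system $C_{j,J}$ for each helper $j$ and each block $J\in\pi_j$. All have dimension $q^n$. For $\mathbf g=(g_1,\dots,g_r)$, put $g_J=\sum_{s\in J}g_s$ and

$$\Omega(\mathbf g)=\bigotimes_{s=1}^rW_1(g_s)\otimes\bigotimes_j\bigotimes_{J\in\pi_j}W_{\gamma_j}(g_J).$$

Let $\mathsf B$ be a second copy of $\mathsf A$, and consider the bipartite stabilizer state

$$\Psi^{\mathsf{AB}}\propto\sum_{\mathbf g}\Omega(\mathbf g)\otimes\Omega(\mathbf g).$$

*The entanglement of $\Psi$ is small.* By (5), its commutation form on $\mathsf A$ is

$$\operatorname{tr}\sum_{s,s'}M_{ss'}\big(b_sa'_{s'}+b'_sa_{s'}\big),\qquad M=\mathbb 1+\sum_j\gamma_j\sum_{J\in\pi_j}1_J1_J^{\mathsf T},$$

where $1_J$ is the indicator vector of $J$. On the diagonal of $M$, the two helpers with the same $c$ cancel, so $M_{ss}=1$. Each off-diagonal entry receives a contribution from exactly one helper. Thus, for all $s$ and $s'$,

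$$M_{ss'}=1+\theta^{s-s'}+\theta^{s'-s}.$$

This is a sum of three matrices of rank one over $\mathbb F_q$. The radical of the form contains all $\mathbf g$ with $M\mathbf a=M\mathbf b=0$, so the form has binary rank at most $6(m+1)n$. By Lemma 1,

$$E_{sq}(\mathsf A:\mathsf B)_\Psi\le3(m+1)n.\tag{8}$$

*The holder of $\mathsf A$ simulates the helpers.* She measures each $C_{j,J}$ with the POVM $\{q^{-n}Pv_jP^\dagger\}$, where $P$ runs over the $q^{2n}$ Pauli operators, and discards the measured systems. This multiplies the term indexed by $\mathbf g$ by $\prod_{j,J}f_j(g_J)$ and by a character of $\mathbf g$ that depends on the outcomes. Every such character can be removed by a Pauli operator on $A_1\dots A_r$. A channel on $\mathsf A$ therefore turns $\Psi$ into

$$\Xi\propto\sum_{\mathbf g}\Big(\prod_{j,J}f_j(g_J)\Big)\bigotimes_sW_1(g_s)^{A_s}\otimes\Omega(\mathbf g)^{\mathsf B}.$$

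*Each $A_s$ can establish $\rho$ with $\mathsf B$.* Tracing out all $A_{s'}$ with $s'\ne s$ removes every term except those in which $g_s=g$ is the only component allowed to be nonzero. Each $\pi_j$ has exactly one block containing $s$, and $f_j(0)=1$. After discarding the parts of $\mathsf B$ on which the remaining terms act trivially, the state is proportional to

$$\sum_g\Big(\prod_jf_j(g)\Big)W_1(g)^{A_s}\otimes\Big[W_1(g)\otimes\bigotimes_jW_{\gamma_j}(g)\Big]^{\mathsf B}.$$

The operators $\bigotimes_jW_{\gamma_j}(g)$ form an ordinary representation of the abelian group of all $g$, since the signs in (5) cancel. Bob measures them jointly and discards the measured systems, which replaces them by a known character of $g$. He removes this character with a Pauli operator on his remaining system. The result is $\rho$, so $E_{sq}(\rho)\le E_{sq}(A_s:\mathsf B)_\Xi$.

Monogamy, monotonicity and (8) now give

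$$rE_{sq}(\rho)\le\sum_sE_{sq}(A_s:\mathsf B)_\Xi\le E_{sq}(A_1\dots A_r:\mathsf B)_\Xi\le3(m+1)n.\qquad\square$$

**Proof of Theorem 12:** For the state (6), the form of a cut $\mathcal T$ is $\operatorname{tr}[\gamma(ab'+a'b)]$, where $\gamma=1+\sum_{j\in\mathcal T}\gamma_j$.

If $\mathcal T$ contains both helpers or neither for each $c$, then $\gamma=1$. Otherwise $\theta^{r-1}\gamma$ is a nonzero binary polynomial of degree at most $2r-2=m$, evaluated at $\theta$. In both cases $\gamma\ne0$, so the form is nondegenerate. By Lemma 1, every cut carries $m+1$ ebits.

Every POVM element of an LOCC measurement by the helpers is a sum of positive product operators. Each conditional state of Alice and Bob is therefore a mixture of states of the form (7). Squashed entanglement is convex and bounds $D$ from above, so Lemma 13 bounds the rate by $3(m+1)/r=6(m+1)/(m+2)$. □

For odd $m\ge3$ we may add an idle helper to this example, and Example 1 covers $m=1$. Hence, for qubit stabilizer states with $m$ helpers,

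$$\frac{m+1}{6}\ \le\ \sup_{\psi:\,\mu(\psi)>0}\frac{\mu(\psi)}{D_A^\infty(\psi)}\ \le\ 2m+1.$$

## 6 General Mixed States

For qubit stabilizer states, a positive minimum cut guarantees a positive assisted rate. Even this fails in general. We use the following theorem of Faisal [15]: *there is a finite-dimensional NPT state $\sigma$ with $D(\sigma)=0$.*

**Theorem 14.** *There is a finite-dimensional tripartite state with*

$$D(\psi^{A|BC})>0,\qquad D(\psi^{AC|B})>0,\qquad D_L(\psi)=0.$$

**Proof:** We take $\psi=\sigma\otimes\tau\otimes\eta$, where Alice and Bob share an undistillable NPT state $\sigma^{A_1B_1}$. Each of the other two factors makes one cut distillable. Let $P_\pm$ be the projectors onto the symmetric and antisymmetric subspaces of two qubits. Transposing either qubit gives

$$\Phi^\Gamma=\tfrac12(P_+-P_-),\qquad(\mathbb 1-\Phi)^\Gamma=\tfrac12P_++\tfrac32P_-.\tag{9}$$

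*The cut $AC|B$.* We use an activating state as in [16]. Choose a rank-one projector $\phi$ such that $G=\phi^{\Gamma_{A_1}}$ satisfies $\operatorname{Tr}[\sigma G]<0$. Note that $\|G\|_\infty\le\|G\|_2=1$. Charlie and Bob hold copies $C'$ and $B'$ of $A_1$ and $B_1$, and qubits $C''$ and $B''$, in the state

$$\tau\propto\mathbb 1^{C'B'}\otimes\Phi^{C''B''}+\tfrac13(\mathbb 1+G^{\mathsf T})^{C'B'}\otimes(\mathbb 1-\Phi)^{C''B''}.$$

By (9),

$$\tau^{\Gamma_C}\propto\big(\tfrac23\mathbb 1+\tfrac16\phi^{\mathsf T}\big)\otimes P_++\tfrac12\phi^{\mathsf T}\otimes P_-\ \ge0.$$

If Charlie joins Alice, the two sides can project $A_1C'$ and $B_1B'$ onto the standard maximally entangled states. With positive probability this leaves $C''B''$ in the state proportional to

$$\Phi+\tfrac13\big(1+\operatorname{Tr}[\sigma G]\big)(\mathbb 1-\Phi).$$

Its weight on $\Phi$ is $1/(2+\operatorname{Tr}[\sigma G])>1/2$, so it is distillable.

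*The cut $A|BC$.* On four further qubits $A_2,B_2,B_3,C_3$, let

$$\eta=\tfrac1{13}\Big[\mathbb 1^{A_2B_2}\otimes(\mathbb 1-\Phi)^{B_3C_3}+\Phi^{A_2B_2}\otimes\Phi^{B_3C_3}\Big].$$

If Charlie joins Bob, they test $B_3C_3$ for $\Phi$. With probability $1/13$ the test succeeds and leaves an ebit on $A_2B_2$.

*Three separate laboratories.* By (9),

$$\eta^{\Gamma_C}=\tfrac1{26}\Big[(\mathbb 1+\Phi)\otimes P_++(3\,\mathbb 1-\Phi)\otimes P_-\Big].$$

The operators $\mathbb 1+\Phi$ and $3\,\mathbb 1-\Phi$ are positive and Bell diagonal, with no eigenvalue above half the trace. They are therefore separable. Hence $\psi^{\Gamma_C}$ is a state, and across the cut $A|BC$ it is the product of $\sigma$ with a separable state. By (1), $D_L(\psi^{\Gamma_C})\le D(\sigma)=0$.

Take any LOCC protocol for $\psi^{\otimes n}$, and replace each of Charlie's Kraus operators by its complex conjugate. This is again an LOCC protocol. In each branch, Charlie's overall POVM element $E$ becomes $E^{\mathsf T}$, and

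$$\operatorname{Tr}_C\big[E^{\mathsf T}(\psi^{\Gamma_C})^{\otimes n}\big]=\operatorname{Tr}_C\big[E\,\psi^{\otimes n}\big].$$

The new protocol, run on $(\psi^{\Gamma_C})^{\otimes n}$, thus gives Alice and Bob the same output as the old one. It follows that $D_L(\psi)\le D_L(\psi^{\Gamma_C})=0$. □

Tensor powers of this state have an arbitrarily large minimum cut and still have $D_L=0$. The appeal to [15] cannot be avoided, because the implication also runs the other way.

**Proposition 15.** *The existence of a tripartite state with $\mu(\psi)>0$ and $D_A^\infty(\psi)=0$ implies the existence of an undistillable NPT state.*

**Proof:** Every state that a rank-one outcome of Charlie can leave to Alice and Bob, from any number of copies, is undistillable. If one of them is NPT, we are done.

Otherwise all tensor powers of the map $X\mapsto\operatorname{Tr}_C[X^{\mathsf T}\psi^{\Gamma_A}]$ are positive. Both cuts are distillable and hence NPT, so this map is neither completely positive nor completely copositive. Müller-Hermes, Reeb and Wolf [19] proved that the existence of such a map implies the existence of an undistillable NPT state. □

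## 7 Discussion

We compared the assisted distillation rate of a mixed state with its minimum cut. For qubit stabilizer states and one helper, the rate is given by (3). It is attained by a random measurement, and feedback has no effect on it. With $m$ helpers and no feedback, the guaranteed fraction of the cut is of order $1/m$. For general states it is zero. These losses occur even when the distillable entanglement of each cut is used in full as the benchmark, so better bipartite protocols cannot remove them.

The converse of Theorem 12 does not cover feedback. Its proof lets one simulated helper serve two Alices, who could send him conflicting instructions. We do not know whether the linear loss persists for $D_L$. The best constant between $1/6$ and $2$ is also undetermined.

Our stabilizer results are specific to qubits. Over a larger prime field, the vectors $\bar g$ and $g^*$ in Lemma 7 can be proportional in ways that correspond to no cut. For the three-qutrit state stabilized by $XXX$ and $ZZZ$, the three commutation forms coincide. The strategy of Lemma 2 then yields nothing on any number of copies, although both cuts are distillable. It would be interesting to know the assisted rate of this state.

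Finally, the state of Theorem 14 has a positive partial transpose across $C|AB$, a cut that does not separate the recipients. We leave open whether a state can be distillable across all three bipartitions while no two separated parties can distill.

## Appendix A

### A.1 Miscellaneous facts

The relative entropy of entanglement is subadditive, does not increase on average under LOCC, and equals the entropy of entanglement on pure states [20]. It satisfies $E_R(A:B)\ge I(A\rangle B)$ [21]. We also have $I(A:B)=S(A)+I(A\rangle B)\ge2I(A\rangle B)$.

Squashed entanglement is convex, does not increase under LOCC, equals the entropy of entanglement on pure states, and satisfies $D\le E_{sq}$ [22]. It is monogamous [13]:

$$\sum_{s=1}^rE_{sq}(A_s:B)\le E_{sq}(A_1\dots A_r:B).$$

A Bell-diagonal state of two qubits is separable if its largest weight is at most $1/2$, and distillable otherwise [23]. Every distillable state is NPT [24].

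### A.2 Proofs of Lemmas 1 and 2

For a bipartite stabilizer state we have $\omega_A=\omega_B$. Put $e=\frac12\operatorname{rk}\omega_A$, and choose a symplectic basis $g_1,h_1,\dots,g_e,h_e$ of a complement of the radical. On each side, the restrictions of these elements obey the commutation relations of the Pauli operators of $e$ qubits. After local Clifford unitaries they become $X_i\otimes X_i$ and $Z_i\otimes Z_i$, so they stabilize $e$ ebits.

The elements of the radical commute locally with all of these, and hence act only on the remaining qubits. There their restrictions commute on each side, so the remaining state is diagonal in a product basis. This proves Lemma 1.

In Lemma 2, each $g\in U$ commutes with the helpers' measurements, and the outcomes determine the values of all the $g_{C_j}$. The conditional state of Alice and Bob is therefore stabilized by $\pm g_A\otimes g_B$ for every $g\in U$. Since $\omega_A=\omega_B$ on $U$, the first paragraph applied to $U$ yields $\frac12\operatorname{rk}(\omega_A|_U)$ ebits. □

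### A.3 Proof of Lemma 5

Let party $P$ hold $n_P$ qubits, and identify its Pauli operators, up to phase, with the symplectic space $\mathbb F_2^{2n_P}$. Decompose the space of restrictions as

$$\{g_P:g\in V\}=H_P\oplus Z_P,$$

where $Z_P=\{g_P:g\in\operatorname{rad}\omega_P\}$ and $H_P$ is nondegenerate of dimension $2e_P$.

Choose a Lagrangian subspace $L_P$ of $H_P^\perp$ that contains $Z_P$. It has dimension $n_P-e_P$ and is orthogonal to every $g_P$. In particular,

$$g_P\in L_P\iff g\in\operatorname{rad}\omega_P.\tag{10}$$

The space $\hat V=V+L_A+L_B+L_C$ is isotropic. We may therefore extend the stabilizer group of $\psi$, with a suitable choice of signs, to a stabilizer group on $\hat V$. Let $\hat\psi$ be the corresponding state.

Conjugate $\hat\psi$ by a uniformly random Pauli operator commuting with $V$. This removes all terms outside $V$ and produces $\psi$. Pauli operators are products over the parties, so this is an LOCC operation.

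It remains to compute the marginals of $\hat\psi$. The intersection of any two of the three radicals is $V_0$, because the forms sum to zero. By (10), the subspace of $\hat V$ supported on a single party $P$ is therefore exactly $L_P$. Hence $S(P)=e_P$.

Again by (10), the subspace supported on $AB$ is

$$\{g_A\otimes g_B:g\in K\}+L_A+L_B.$$

Its quotient by $L_A+L_B$ is isomorphic to $K/V_0$, which has dimension $k-2e_C$. Thus $S(AB)=e_A+e_B-(k-2e_C)$, and $I(A:B)=k-2e_C$.

Finally, Alice's commutation form on this subspace has $L_A+L_B$ in its radical and agrees with $\omega_A$ on $K$. Its rank is $2e_{AB}$, so Lemma 1 gives $E_R(A:B)=e_{AB}$. □
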